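\documentclass{IEEEtran}

\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\h}{\hspace*{0.2in}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{NC Algorithms for Nearly Popular Lotteries over Few Matchings in Bipartite Preference Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A lottery over matchings has unpopularity factor at most $u$ if, in expectation, no matching wins more than $u$ times as many votes against it as it loses. We consider bipartite instances with one-sided or two-sided preference lists, possibly with ties. For every $k\ge 3$, we show that some uniform lottery over $k$ matchings has factor at most $(k+2)/(k-2)$. No bound below $(k+1)/(k-1)$ is possible, even for strict one-sided lists. We also give a deterministic parallel algorithm that reaches factor $1+\gamma$ with $\lceil 4/\gamma\rceil+3$ matchings. On $n$ vertices it is an NC algorithm whenever $1/\gamma$ is polylogarithmic in $n$. For lists with ties it calls the recent NC algorithm for weighted bipartite matching, and for strict lists it does not need that result.
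\end{abstract}

\section{Introduction}
A matching is \emph{popular} if it loses no head-to-head vote against another matching \cite{gardenfors}. When applicants rank posts and posts do not vote, a popular matching may fail to exist, and Abraham et al.\ \cite{abraham} characterized the instances that have one. There are two standard remedies for the other instances. McCutchen \cite{mccutchen} proposed to minimize the \emph{unpopularity factor}, the worst ratio by which a matching can be outvoted. This is NP-hard, and the optimum can grow linearly with the number of applicants. Kavitha, Mestre and Nasre \cite{kmn} proposed to draw the matching at random. They proved that a popular lottery always exists and computed one by linear programming. The number of matchings obtained in this way is bounded only in terms of the size of the instance.

Hu and Garg \cite{hugarg} began the study of popularity in parallel computation. For strict one-sided lists, their NC algorithm finds a popular matching or reports that there is none. For strict two-sided lists, every stable matching is popular \cite{gardenfors}, but stable marriage is CC-complete \cite{mayr} and is not known to be in NC. Bipartite matching itself was recently placed in NC by Chatterjee et al.\ \cite{cggrt}. We ask what a parallel algorithm can return on the instances that the algorithm of Hu and Garg rejects. \emph{Can it always produce a short list of matchings such that a random member of the list is nearly popular, and how short can the list be?}

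The closest earlier result that we know is due to Charikar, Ramakrishnan and Wang \cite{crw} (see also \cite{bct}) and concerns general elections. They sample $k$ candidates from an exactly popular lottery and show that no challenger beats the sample by more than an $O(1/\sqrt{k})$ fraction of all voters. They conjecture that this rate is optimal in general. For matchings we obtain the fraction $2/k$, counted only among the voters who are not indifferent, and our algorithm never computes an exactly popular lottery. Small \emph{popular sets} of matchings are studied in \cite{connor,kms}. There each voter compares the challenger with her own favorite member of the set, whereas in a lottery all voters receive the same member.

\subsection{Our Contributions}
The upper bounds below hold for bipartite instances with one-sided or two-sided lists, with or without ties, unless stated otherwise.
\begin{enumerate}
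\item For every $k\ge3$, some uniform lottery over $k$ matchings has unpopularity factor at most $(k+2)/(k-2)$.
\item No bound below $(k+1)/(k-1)$ holds for lotteries over $k$ matchings, even with strict one-sided lists and unequal probabilities. So the worst-case number of matchings needed for factor $1+\gamma$ lies between $\lceil 1+2/\gamma\rceil$ and $\lceil 2+4/\gamma\rceil$. These differ by a factor of at most two, which is one random bit. For $k=2$ and strict one-sided lists, the lower bound $3$ is attained.
\item We find $\lceil4/\gamma\rceil+3$ matchings whose uniform lottery has factor at most $1+\gamma$. The algorithm is deterministic and runs in time $\mathrm{poly}(1/\gamma,\log n)$ on $\mathrm{poly}(n,1/\gamma)$ processors. It uses \cite{cggrt} only when there are ties. In that case, finding a bipartite perfect matching NC-reduces to achieving any finite factor.
\end{enumerate}
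The main idea is to round the equilibrium of a modified vote, in which the challenger pays about $2/k$ for each indifferent voter. This penalty absorbs part of the rounding error. A slightly smaller penalty also leaves room for the entropy term that makes a parallel iteration converge quickly.

\subsection{Organization of the paper}
Section \ref{sec:pre} defines lotteries and their unpopularity factor. Section \ref{sec:round} contains the rounding algorithm and the bounds on the number of matchings. Section \ref{sec:nc} gives the parallel algorithm for strict lists, and Section \ref{sec:ties} extends it to ties. Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:pre}
\subsection{Preference Systems}
An instance consists of a bipartite graph $G=(\mathcal A\cup\mathcal P,E)$ of applicants and posts, without isolated vertices, and a set $N$ of \emph{voters}. We write $V=\mathcal A\cup\mathcal P$ and $n=|V|$, and we assume $\mathcal A\subseteq N\subseteq V$. The instance is \emph{one-sided} if $N=\mathcal A$ and \emph{two-sided} if $N=V$.

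Each voter $v$ partitions her edges into non-empty classes of ranks $1,\dots,\ell_v-1$, and smaller ranks are better. Being unmatched has the last rank $\ell_v\le n$. The instance is \emph{strict} if every class is a single edge. For uniform notation, each post outside $N$ is given an arbitrary strict list, which is never used in a vote.

Let $Q$ be the polytope of fractional matchings of $G$. For $x\in Q$ and $j<\ell_v$, let $x_{v,j}$ be the total value of the edges of rank $j$ at $v$, and let $x_{v,\ell_v}=1-\sum_{j<\ell_v}x_{v,j}$. We denote prefix sums by $X_{v,j}=\sum_{i\le j}x_{v,i}$, so that $X_{v,0}=0$ and $X_{v,\ell_v}=1$. Matchings are the integral points of $Q$.

\subsection{Lotteries}
A \emph{lottery} is a probability distribution over matchings. Its edge probabilities form a point $x\in Q$. Let $M$ be a matching in which $v$ has rank $j(v)$. The expected numbers of votes for $M$ and for the lottery are
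\begin{align*}
\phi(M,x)&=\sum_{v\in N}\bigl(1-X_{v,j(v)}\bigr),\\
\phi(x,M)&=\sum_{v\in N}X_{v,j(v)-1}.
\end{align*}

\begin{definition}
The unpopularity factor $u(x)$ is the least $u\ge1$ such that $\phi(M,x)\le u\,\phi(x,M)$ for every matching $M$. It is infinite if there is no such $u$.
\end{definition}

For a single matching this is the factor of \cite{mccutchen}, truncated below at $1$. The lotteries with $u(x)=1$ are the popular mixed matchings of \cite{kmn}.

\begin{definition}
A $k$-lottery is the uniform distribution on a list of $k$ matchings, with repetitions allowed.
\end{definition}

If $x\in Q$ and $kx$ is integral, then $kx$ is a bipartite multigraph of maximum degree at most $k$. Its edges can be partitioned into $k$ matchings in time polylogarithmic in $nk$ on polynomially many processors \cite{lpv}. This gives a $k$-lottery with edge probabilities $x$.

\section{Rounding to Few Matchings in NC}\label{sec:round}
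\subsection{A Penalized Vote}
Fix $k\ge3$. Let $\eps$ be $0$ or the reciprocal of an integer greater than $1$, and put
\[
c=\frac{2+\eps}{k},\qquad \lambda=\frac{2-\eps}{k}.
\]
Both numbers lie in $(0,1)$. Define
\[
\Delta(M,x)=(1-c)\,\phi(M,x)-(1+c)\,\phi(x,M).
\]
Then
\begin{equation}\label{eq:factor}
u(x)\le\frac{k+2+\eps}{k-2-\eps}\iff \max_M\Delta(M,x)\le0 .
\end{equation}

On vectors indexed by the pairs $(v,j)$, define the bilinear form
\[
B(y,x)=\sum_{v\in N}\sum_j y_{v,j}\Bigl(\sum_{i>j}x_{v,i}-\sum_{i<j}x_{v,i}-\lambda x_{v,j}\Bigr).
\]
For $x,y\in Q$, this is the expected margin of $y$ over $x$, minus $\lambda$ for each indifferent voter. The margin is antisymmetric, so
\[
B(x,x)=-\lambda q(x),\quad\text{where } q(x)=\sum_{v\in N}\sum_j x_{v,j}^2 .
\]
For $x\in Q$, we define the \emph{regret} and the \emph{impurity} of $x$ by
\begin{align*}
\reg(x)&=\max_{y\in Q}B(y,x)-B(x,x),\\
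I(x)&=|N|-q(x)=\sum_{v\in N}\sum_jx_{v,j}(1-x_{v,j}).
\end{align*}
We will show that a point of small regret can be rounded to a good $k$-lottery.

\subsection{Algorithmic Results}
Algorithm \ref{alg:round} rounds all prefix sums simultaneously by viewing them as arc flows. This use of network integrality is known from random assignment \cite{bckm}, and rounding a flow one bit at a time is a standard parallel technique \cite{cohen}. What is specific to our problem is the cost that guides the rounding.

The network has a source $s_0$, a sink $t_0$, and a node $(v,j)$ for every $v\in V$ and $j<\ell_v$. Its arcs are the following:
\begin{itemize}
\item a path $s_0\to(a,\ell_a-1)\to\dots\to(a,1)$ for each applicant $a$;
\item a path $(p,1)\to\dots\to(p,\ell_p-1)\to t_0$ for each post $p$;
\item an arc $(a,j)\to(p,i)$ for each edge $ap$ that has rank $j$ at $a$ and rank $i$ at $p$;
\item the arc $t_0\to s_0$.
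\end{itemize}
A point $x\in Q$ defines a circulation in which the arc of an edge $e$ carries $kx_e$. The path arcs of a vertex $v$ then carry the values $kX_{v,j}$. A \emph{rounding} is an integral circulation in which every arc carries the floor or the ceiling of its original flow. Each rounding corresponds to a point $x'\in Q$ with $kx'$ integral.

For a rounding $x'$, put $\delta_{v,i}=X_{v,i}-X'_{v,i}$. For $i\in\{j-1,j\}$, put
\[
T_{v,j,i}=\max\Bigl\{0,\ \delta_{v,i}+\frac{2x_{v,j}-1}{k}\Bigr\}.
\]
The \emph{cost} of the rounding is
\[
C=\sum_{v\in N}\sum_{j=1}^{\ell_v}\bigl((1-c)\,T_{v,j,j}+(1+c)\,T_{v,j,j-1}\bigr).
\]
Each $T_{v,j,i}$ is a constant or depends on the flow of one arc, and this flow has at most two possible values. Linear interpolation between these values extends $C$ to an affine function of the circulation.

\begin{algorithm}
{\bf Input:} $x\in Q$ with edge values that are multiples of $2^{-b}$.\\
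{\bf Output:} A $k$-lottery.\\
Build the circulation of $x$ and the affine cost $C$;\\
{\bf for} $i:=b$ {\bf down to} $1$ {\bf do}\\
\h Take the arcs whose flow is an odd multiple of $2^{-i}$ and split them into closed trails, ignoring directions;\\
\h {\bf for each} trail {\bf in parallel do}\\
\h\h push $2^{-i}$ units around it, in a direction that does not increase $C$;\\
Let $x'$ be the point given by the final circulation;\\
{\bf return} a partition of $kx'$ into $k$ matchings;
\caption{Rounding to a $k$-Lottery}
\label{alg:round}
\end{algorithm}

\subsubsection{Correctness}
At the start of round $i$, all flows are multiples of $2^{-i}$. By flow conservation, every node meets an even number of the selected arcs, so the closed trails exist. The push makes every flow a multiple of $2^{-i+1}$ and moves no flow past an integer. Hence the algorithm ends with a rounding whose cost is at most the value of $C$ at the original circulation. We call such a rounding \emph{good}.

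Good roundings also exist when $x$ is an arbitrary real point of $Q$. Indeed, a circulation polytope with integral bounds has integral vertices, and $C$ is minimized at one of them.

\begin{lemma}\label{lem:round}
If $x'$ is a good rounding of $x\in Q$, then every matching $M$ satisfies
\[
\Delta(M,x')\le \reg(x)-\frac{\eps}{k}\,I(x).
\]
\end{lemma}

\begin{proof}
We first bound the cost. Fix a term $T_{v,j,i}$. Let $t=x_{v,j}$, and let $\theta$ be the fractional part of $kX_{v,i}$. Rounding down gives $k\delta_{v,i}=\theta$, and if $\theta>0$ then rounding up gives $k\delta_{v,i}=\theta-1$. At the original circulation, the interpolated value of $kT_{v,j,i}$ is therefore
\[
(1-\theta)\max\{0,\theta+2t-1\}+\theta\max\{0,\theta+2t-2\}.
\]
If both maxima are positive, this equals $2t-1\le t^2$. If only the first is positive, it equals $(1-\theta)(2t-(1-\theta))\le t^2$. Otherwise it is $0$. Summing over all terms shows that a good rounding has cost
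\begin{equation}\label{eq:cost}
C\le \frac2k\,q(x).
\end{equation}

Now let voter $v$ have rank $j$ in $M$, and drop $v$ from the subscripts. Her contribution to $\Delta(M,x')$ is $(1-c)(1-X'_j)-(1+c)X'_{j-1}$. Her contribution to $B(M,x)$ is $1-X_j-X_{j-1}-\lambda x_j$. The first minus the second is
\[
(1-c)\delta_j+(1+c)\delta_{j-1}+(c+\lambda)x_j-c .
\]
Since $c+\lambda=4/k$ and $c=2/k+\eps/k$, this equals
\begin{multline*}
(1-c)\Bigl(\delta_j+\frac{2x_j-1}{k}\Bigr)\\
+(1+c)\Bigl(\delta_{j-1}+\frac{2x_j-1}{k}\Bigr)-\frac{\eps}{k}.
\end{multline*}
The two brackets containing $\delta$ are at most $T_{v,j,j}$ and $T_{v,j,j-1}$, and all other terms of $C$ are non-negative. Summing over the voters and using \eqref{eq:cost}, we get
\begin{align*}
\Delta(M,x')&\le B(M,x)+C-\frac{\eps}{k}|N|\\
&\le \reg(x)-\lambda q(x)+\frac2k q(x)-\frac{\eps}{k}|N|\\
&=\reg(x)-\frac{\eps}{k}I(x).\qedhere
\end{align*}
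\end{proof}

\subsubsection{Complexity}
In each round, we pair the selected arcs at every node, trace the trails by pointer jumping, and add up the cost coefficients along each trail. For $\eps>0$, these coefficients have $O(b+\log(k/\eps))$ bits. So Algorithm \ref{alg:round} takes time $b\log^{O(1)}(nkb/\eps)$ on $\mathrm{poly}(n,b,k/\eps)$ processors.

The case $\eps=0$ of Lemma \ref{lem:round} gives our existence result.

\begin{theorem}\label{thm:exist}
For every $k\ge3$, every instance has a $k$-lottery with unpopularity factor at most $(k+2)/(k-2)$.
\end{theorem}

\begin{proof}
Take $\eps=0$. The correspondence $x\mapsto\arg\max_{y\in Q}B(y,x)$ on $Q$ has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $x$, and $\reg(x)=0$. Apply Lemma \ref{lem:round} and \eqref{eq:factor} to a good rounding of $x$.
\end{proof}

\subsection{A Lower Bound}
\begin{theorem}\label{thm:lower}
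Consider the one-sided instance with $t$ applicants who all have the strict list $p_1,p_2,\dots,p_t$. Every lottery supported on at most $k$ matchings has unpopularity factor at least
\[
\frac{t(k+1)-2k}{t(k-1)+2k}.
\]
For $k\ge2$, this tends to $(k+1)/(k-1)$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Extending the matchings of the lottery to perfect matchings harms no applicant, so it does not increase the factor. Assume therefore that they are perfect. For a perfect matching $M$, obtain $M^+$ by moving the holder of $p_j$ to $p_{j-1}$ for each $j>1$, and the holder of $p_1$ to $p_t$.

Draw $M$ and $M'$ independently from the lottery, and let $j$ and $j'$ be the ranks of an applicant in them. Her rank takes at most $k$ values, so $\Pr[j=j']\ge1/k$. By symmetry, $\Pr[j\le j']\ge(k+1)/(2k)$. If $1<j\le j'$, she prefers $M^+$ to $M'$. Exactly one applicant has $j=1$. Hence some $M$ in the support satisfies
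\[
\phi(M^+,x)\ge \frac{t(k+1)}{2k}-1 .
\]
The claim follows because $\phi(x,M^+)\le t-\phi(M^+,x)$.
\end{proof}

Theorem \ref{thm:exist} with $2k$ matchings gives exactly the factor $(k+1)/(k-1)$, which $k$ matchings cannot improve in the worst case. For $k=2$ the lower bound is attained with strict one-sided lists. The proof uses the sequential picking rule with doubled posts that \cite{kms} uses for popular sets (see also \cite{connor}).

\begin{theorem}\label{thm:two}
Every strict one-sided instance has a $2$-lottery with unpopularity factor at most $3$.
\end{theorem}

\begin{proof}
In turn, each applicant picks her best post that has been picked fewer than two times, if there is one. Call a post \emph{full} if it is eventually picked twice. A full post goes to a different one of its two applicants in each of the two matchings. A post picked once goes to its applicant in both. Every post that an applicant prefers to her pick is full, and if she has no pick then all her posts are full.

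Consider the contribution of an applicant to $\phi(M,x)-3\phi(x,M)$. If $M$ gives her a full post, it is at most $1$. Otherwise it is at most $\frac12-\frac32=-1$ if she picked a full post, and at most $0$ if she did not. So the total is at most twice the number of full posts used by $M$, minus the number of applicants who picked a full post. This is at most $0$.
\end{proof}

\subsection{Example of a Lottery}
Let four applicants have the list $p_1,p_2$, and let $N=\mathcal A$. Every single matching has factor at least $2$. Take $k=3$ and $\eps=0$. The point with value $1/4$ on every edge has regret $0$, and each applicant has $(kX_1,kX_2)=(3/4,3/2)$. After rounding, she therefore receives $p_1$ at most once and is matched once or twice. One good rounding gives
\begin{gather*}
\{(a_1,p_1),(a_2,p_2)\},\quad\{(a_2,p_1),(a_3,p_2)\},\\
\{(a_3,p_1),(a_4,p_2)\}.
\end{gather*}
This lottery has factor $4/3$, attained by the challenger $\{(a_2,p_1),(a_4,p_2)\}$.

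\section{Finding a Nearly Popular Lottery in NC}\label{sec:nc}
We now replace the fixed point in Theorem \ref{thm:exist} by a short iteration. For strict lists, each step of the iteration is a matrix scaling problem, which must be solved to inverse polynomial accuracy. We treat that problem first.

\subsection{Scaling a Symmetric Matrix in Parallel}
Let $K$ be a symmetric non-negative $n\times n$ matrix with positive diagonal. Suppose that its non-zero entries lie in $[e^{-\beta},e^{\beta}]$, where $\beta\ge1$. For $\pi\in\mathbb R^n$, define
\[
W_{uv}=K_{uv}e^{\pi_u+\pi_v},\quad \rho_v=\sum_uW_{uv},\quad r_v=\rho_v-1 .
\]
Let $L$ be the matrix given by $(Ld)_v=\sum_uW_{uv}(d_u+d_v)$. Then $d^{\top}Ld=\frac12\sum_{u,v}W_{uv}(d_u+d_v)^2$, so $L$ is positive definite. Sums over $u,v$ always range over ordered pairs.

Our goal is to make $\|r\|_1$ small. Second-order methods whose iteration count is governed by $\|\pi\|_\infty$ were introduced in \cite{cmtv,alow}. They solve a box-constrained subproblem in each step. Algorithm \ref{alg:scale} is a variant in which a damping term enforces the box, so that each step is one linear system.

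\begin{algorithm}
{\bf Input:} The matrix $K$ and an accuracy $\omega\in(0,1)$.\\
{\bf Output:} A vector $\pi$ with $\|r\|_1\le\omega$.\\
$\pi:=0$; $R:=2\beta+2+\ln(2n)$;\\
{\bf repeat} $\Theta(R(R+\log(1/\omega)))$ {\bf times}\\
\h solve $(L+\diag(|r_1|,\dots,|r_n|))\,d=-r$;\\
\h $\pi:=\pi+d/2$;\\
{\bf return} $\pi$;
\caption{Symmetric Scaling}
\label{alg:scale}
\end{algorithm}

\begin{lemma}\label{lem:scale}
Algorithm \ref{alg:scale} returns $\pi$ with $\|\pi\|_\infty\le R$ and $\|r\|_1\le\omega$. It suffices to keep $O(R+\log(1/\omega))$ bits of each number.
\end{lemma}

\begin{proof}
\emph{The steps are short.} Let $v$ maximize $|d_v|$. No sum $d_u+d_v$ has the sign opposite to that of $d_v$. So row $v$ of the system gives $(2W_{vv}+|r_v|)|d_v|\le|r_v|$, and hence $\|d\|_\infty<1$.

\emph{The iterates are bounded.} For any $v$, row $v$ reads $(Ld)_v+|r_v|d_v=1-\rho_v$. If $d_v>0$, the left side exceeds $-(\rho_v-W_{vv})$. Then $W_{vv}<1$, and so $\pi_v<\beta/2$. Thus every coordinate stays below $\beta/2+1$. If $d_v<0$, the left side is less than $\rho_v$. Then $\frac12<\rho_v\le ne^{\pi_v+3\beta/2+1}$, and so $\pi_v>-3\beta/2-1-\ln(2n)$. Thus every coordinate stays above $-R$. Both conclusions survive additional errors of total size at most $1/2$ in each coordinate.

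\emph{A potential decreases.} The function $F(\pi)=\frac12\sum_{u,v}W_{uv}-\sum_v\pi_v$ is convex and has gradient $r$. Put
\[
\mu=d^{\top}Ld,\quad \nu=\sum_v|r_v|d_v^2,\quad t_{uv}=\frac{d_u+d_v}{2}.
\]
Then $r^{\top}d=-\mu-\nu$ and $\sum_{u,v}W_{uv}t_{uv}^2=\mu/2$. One step multiplies $W_{uv}$ by $e^{t_{uv}}$, and $0\le e^t-1-t\le t^2$ for $|t|\le1$. Marking the new values by primes, we get
\[
F'\le F+\tfrac12r^{\top}d+\tfrac14\mu=F-\tfrac14\mu-\tfrac12\nu .
\]
Likewise, $r'$ differs from $r+\frac12Ld$ by at most $\mu/2$ in the $\ell_1$ norm. Coordinate $v$ of $r+\frac12Ld$ is $\frac12(r_v-|r_v|d_v)$. Using $|d_v|\le(1+d_v^2)/2$, we obtain
\[
\|r'\|_1\le\tfrac34\|r\|_1+\tfrac14\nu+\tfrac12\mu .
\]
Let $F_0$ be the minimum of $F$ on $[-R,R]^n$, and let $\Psi=\|r\|_1+2(F-F_0)$. The last two displays give $\Psi'\le\Psi-\|r\|_1/4$. By convexity, $F-F_0\le2R\|r\|_1$. Therefore
\[
\Psi'\le\Bigl(1-\frac1{4+16R}\Bigr)\Psi .
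\]
Initially $\Psi=e^{O(R)}$, and always $\|r\|_1\le\Psi$. This proves the bound on the number of iterations.

\emph{Precision.} On $[-R,R]^n$, the function $\Psi$ is $e^{O(R)}$-Lipschitz. So an error of $\omega e^{-\Theta(R)}$ in each new iterate affects neither the boundedness nor the iteration bound. The eigenvalues of the system matrix lie between $2\min_vW_{vv}=e^{-O(R)}$ and $e^{O(R)}$. Hence $O(R+\log(1/\omega))$ bits of its entries and of $r$ determine $d$ to this accuracy.
\end{proof}

\subsection{Algorithmic Results}
From now on $\eps>0$. Let $S=V$ if the instance is strict, and let $S=N$ otherwise. Define the entropy
\[
H(y)=-\sum_{v\in S}\sum_jy_{v,j}\ln y_{v,j},
\]
which lies in $[0,n\ln n]$ for $y\in Q$. We use the parameters
\begin{gather*}
\sigma=\eps/k^2,\qquad \Lambda=1+2\lceil\log_2(4n^2/\sigma)\rceil,\\
\alpha=\eta^2/4,\qquad \xi=\alpha\sigma/8,
\end{gather*}
where $\eta$ is the largest power of $1/2$ that is at most $\eps/(3k\Lambda)$.

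\begin{definition}
Let $f_x(y)=B(y,x)+\eta H(y)$. A response to $x\in Q$ is a point $y\in Q$ with $f_x(y)\ge\max_Qf_x-\xi$. The gap of $x$ is $g(x)=\max_Qf_x-f_x(x)$.
\end{definition}

Algorithm \ref{alg:main} repeatedly moves a small step toward a response. This is a form of smooth fictitious play, and the gap is the usual Lyapunov function for such dynamics in zero-sum games \cite{hofbauer}.

\begin{algorithm}
{\bf Input:} An instance and the parameters $k$ and $\eps$.\\
{\bf Output:} A $k$-lottery.\\
$x:=$ the empty matching;\\
{\bf repeat} $\Lambda/\alpha$ {\bf times}\\
\h $y:=$ a response to $x$ with dyadic edge values;\\
\h $x:=(1-\alpha)x+\alpha y$;\\
{\bf return} the output of Algorithm \ref{alg:round} on $x$;
\caption{Nearly Popular Lottery}
\label{alg:main}
\end{algorithm}

\subsection{Correctness}
This subsection applies with or without ties. For a vector $d=(d_{v,j})$, let $\|d\|^2=\sum_{v\in S}(\sum_j|d_{v,j}|)^2$. All coefficients of $B$ lie in $[-1,1]$, and $N\subseteq S$. So the Cauchy--Schwarz inequality gives
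\begin{equation}\label{eq:lip}
|B(d,d')|\le\|d\|\,\|d'\| .
\end{equation}
The entropy of a distribution is $1$-strongly concave in the $\ell_1$ norm, by Pinsker's inequality. Thus, for $y,w\in Q$ and $s\in[0,1]$,
\begin{multline}\label{eq:strong}
H((1-s)y+sw)\ge(1-s)H(y)+sH(w)\\+\tfrac12s(1-s)\|y-w\|^2 .
\end{multline}

\begin{lemma}\label{lem:gap}
If $y$ is a response to $x$ and $z=(1-\alpha)x+\alpha y$, then $g(z)\le(1-\alpha)g(x)+2\xi$.
\end{lemma}

\begin{proof}
Let $d=y-x$ and $w\in Q$. The value of $f_x$ at the midpoint of $w$ and $y$ is at most $f_x(y)+\xi$. By \eqref{eq:strong},
\[
f_x(w)\le f_x(y)+2\xi-\tfrac{\eta}{4}\|w-y\|^2 .
\]
We have $f_z(w)=f_x(w)+\alpha B(y,d)+\alpha B(w-y,d)$ and $B(y,d)=f_y(y)-f_x(y)$. By \eqref{eq:lip},
\[
\alpha B(w-y,d)-\tfrac\eta4\|w-y\|^2\le\tfrac{\alpha^2}{\eta}\|d\|^2=\tfrac{\alpha\eta}{4}\|d\|^2 .
\]
Together these give
\[
f_z(w)\le(1-\alpha)f_x(y)+\alpha f_y(y)+2\xi+\tfrac{\alpha\eta}{4}\|d\|^2 .
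\]
On the other hand, $f_z(z)=-\lambda q(z)+\eta H(z)$. Since $q$ is convex and $\alpha\le1/2$, inequality \eqref{eq:strong} gives
\[
f_z(z)\ge(1-\alpha)f_x(x)+\alpha f_y(y)+\tfrac{\alpha\eta}{4}\|d\|^2 .
\]
Subtract, and use $f_x(y)-f_x(x)\le g(x)$.
\end{proof}

The entropy term can create a regret much larger than one vote. The next lemma shows that the impurity term of Lemma \ref{lem:round} pays for it.

\begin{lemma}\label{lem:entropy}
Every $x\in Q$ satisfies $H(x)\le3\Lambda I(x)+\sigma/4$.
\end{lemma}

\begin{proof}
For $t\in(0,1]$ we have $-t\ln t\le1-t$, which is equivalent to $-\ln t\le(1-t)(1-\ln t)$. So $-t\ln t\le\Lambda t(1-t)$ when $t\ge e^{1-\Lambda}$. For smaller $t$, we have $-t\ln t\le\sqrt t\le\sigma/(4n^2)$. There are at most $n^2$ coordinates, and hence
\[
H(x)\le\Lambda\sum_{v\in S}\sum_jx_{v,j}(1-x_{v,j})+\sigma/4 .
\]
The voters contribute $I(x)$ to the double sum. If $S\ne N$, the instance is strict. Let $p$ be a post outside $N$, and let $s=1-\sum_ax_{ap}$. Then
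\[
s(1-s)=\sum_as\,x_{ap}\le\sum_ax_{ap}(1-x_{ap}),
\]
so $p$ contributes at most $2\sum_ax_{ap}(1-x_{ap})$. Each $x_{ap}$ is a separate coordinate of the voter $a$. Hence these posts together contribute at most $2I(x)$.
\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm \ref{alg:main} returns a $k$-lottery with unpopularity factor at most $(k+2+\eps)/(k-2-\eps)$.
\end{lemma}

\begin{proof}
The initial gap is at most $2n+n\ln n\le3n^2$. By Lemma \ref{lem:gap}, the final point $x$ satisfies
\[
g(x)\le3n^2e^{-\Lambda}+2\xi/\alpha\le\sigma/2 .
\]
Since $H\ge0$, we have $\reg(x)\le g(x)+\eta H(x)$. Lemma \ref{lem:entropy} and the choice of $\eta$ now give $\reg(x)\le\frac{\eps}{k}I(x)+\frac34\sigma$. By Lemma \ref{lem:round}, the output $x'$ has $\Delta(M,x')\le\frac34\sigma$ for every $M$.

The numbers $\phi(M,x')$ and $\phi(x',M)$ are integer multiples of $1/k$. The numbers $1\pm c$ are integer multiples of $\eps/k$, because $1/\eps$ is an integer. So $\Delta(M,x')$ is an integer multiple of $\sigma$, and is therefore at most $0$. The lemma follows from \eqref{eq:factor}.
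\end{proof}

\subsection{Complexity}
It remains to compute responses. We use the fact that $|s\ln s-t\ln t|=O(\sqrt{|s-t|})$ on $[0,2]$. It implies that changing every coordinate of $y$ by at most $\tau$, within $[0,2]$, changes $f_x(y)$ by
\begin{equation}\label{eq:holder}
O(n^2\sqrt\tau).
\end{equation}

\begin{lemma}\label{lem:strict}
In a strict instance, a response with dyadic edge values of $O(\Lambda)$ bits can be obtained from one run of Algorithm \ref{alg:scale} with $\beta=1/\eta$ and $\log(1/\omega)=O(\Lambda)$.
\end{lemma}

\begin{proof}
Represent $y\in Q$ by the symmetric matrix $Y$ that has $Y_{uv}=y_{uv}$ on the edges, $Y_{vv}=y_{v,\ell_v}$ on the diagonal, and zeros elsewhere. Row $v$ lists the numbers $y_{v,j}$ and sums to $1$. In this proof, sums range over the edge and diagonal positions.

The coefficient of each $y_{v,j}$ in $B(y,x)$ lies in $[-1,1]$. Averaging the two coefficients of each edge gives $B(y,x)=\sum_{u,v}w_{uv}Y_{uv}$, with $w$ symmetric and $|w_{uv}|\le1$. Put $K_{uv}=e^{w_{uv}/\eta}$ on these positions and $K_{uv}=0$ elsewhere. Then
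\[
f_x(Y)=-\eta\sum_{u,v}Y_{uv}\ln(Y_{uv}/K_{uv}).
\]

Let $\pi$ and $W$ come from Algorithm \ref{alg:scale}. Since $Y_{uv}\ln(W_{uv}/Y_{uv})\le W_{uv}-Y_{uv}$, every $y\in Q$ satisfies
\[
f_x(Y)\le\eta\sum_v(r_v-2\pi_v).
\]
The formula for $f_x$, applied to $W$, gives $f_x(W)=-2\eta\sum_v\pi_v(1+r_v)$. Therefore $\max_Qf_x-f_x(W)\le(1+2R)\omega$.

Let $\omega$ be a power of $1/2$. On each edge, round $W_{uv}/(1+\omega)$ down to a non-negative multiple of $\omega$, with error at most $2\omega$. All row sums of $W$ are at most $1+\omega$, so the result is a point $y\in Q$. Its matrix differs from $W$ by at most $4n\omega$ in each entry. By \eqref{eq:holder},
\[
\max_Qf_x-f_x(y)=O(R\omega+n^2\sqrt{n\omega}).
\]
This is at most $\xi$ for some $\omega=(\xi/(nR))^{O(1)}$.
\end{proof}

Here $R=O(k\Lambda/\eps)$, so a response takes $O((k\Lambda/\eps)^2)$ linear systems. Algorithm \ref{alg:main} needs $O(\Lambda(k\Lambda/\eps)^2)$ responses. Solving a linear system \cite{csanky} and evaluating exponentials to the required precision take time polylogarithmic in $nk/\eps$. The updates of $x$ are exact, and the final point has $b=O(\Lambda^2/\alpha)$ bits per edge. Adding the time of Algorithm \ref{alg:round}, we arrive at the main result for strict lists.

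\begin{theorem}\label{thm:strict}
Let $k\ge3$ and $1/\eps\ge2$ be integers. In a strict instance, a $k$-lottery with unpopularity factor at most $(k+2+\eps)/(k-2-\eps)$ can be found deterministically in time $(k/\eps)^4\log^{O(1)}(nk/\eps)$ on $\mathrm{poly}(n,k/\eps)$ processors.
\end{theorem}

The theorem covers strict two-sided instances as well, and it does so without computing a stable matching.

\section{Preference Lists with Ties}\label{sec:ties}
With ties, a voter can spread her probability within one class without adding to $I(x)$. This is why the entropy is then taken only over the ranks of the voters. Computing a response is no longer a scaling problem, and we use the following result instead.

\begin{theorem}[\cite{cggrt}, Theorem 1.1]\label{thm:cggrt}
A maximum-weight perfect matching in a bipartite graph with polynomially bounded integer weights can be found in NC.
\end{theorem}

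\begin{theorem}\label{thm:ties}
The conclusion of Theorem \ref{thm:strict} also holds for instances with ties.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:correct}, it suffices to compute a response with dyadic values of $O(\Lambda)$ bits in time polylogarithmic in $nk/\eps$.

Rounding all edge values down to multiples of $1/D$ changes each $y_{v,j}$ by at most $n/D$. By \eqref{eq:holder}, there is a power of two $D=(n/\xi)^{O(1)}$ for which this loses at most $\xi/2$. So we maximize $f_x$, up to a further error $\xi/2$, over the points $y\in Q$ with $Dy$ integral.

These points are the integral circulations of the network with arcs
\[
s_0\to a\to(a,j)\to(p,i)\to p\to t_0\to s_0 .
\]
The middle arcs represent the edges, as in Section \ref{sec:round}. The arc $t_0\to s_0$ has capacity $nD$, and all other arcs have capacity $D$. Every coordinate $y_{v,j}$, including $y_{v,\ell_v}$, is an affine function of the flow on a single arc. Hence $f_x$ is a sum of concave functions of single arc flows.

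Replace each arc by parallel arcs of capacity $1$, whose profits are the successive increments of its concave function. The increments are non-increasing, so among all sets of $t$ parallel arcs the first $t$ have the largest profit. It therefore suffices to find a circulation whose profit is within $\xi/2$ of the maximum. There are $J=O(n^2D)$ unit arcs, and each profit is $O(1)$ in absolute value. We round the profits to multiples of $\xi/(4J)$, with error at most $\xi/(4J)$ each. An optimal circulation for the rounded profits is then accurate enough, and after scaling these profits are integers of size $\mathrm{poly}(n,k/\eps)$.

Finally, form a bipartite graph with a left and a right copy of each unit arc. Join the two copies of an arc with weight $0$. Whenever the head of $e$ is the tail of $e'$, join the left copy of $e$ to the right copy of $e'$, with weight equal to the profit of $e$. A perfect matching describes a family of arc-disjoint directed closed trails, and hence a circulation whose profit is the weight of the matching. Every integral circulation arises in this way. Adding a constant to all weights makes them non-negative, and Theorem \ref{thm:cggrt} applies.
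\end{proof}

\begin{corollary}\label{cor:gamma}
Let $\gamma>0$ and $k=\lceil4/\gamma\rceil+3$. In any instance, a $k$-lottery with unpopularity factor at most $1+\gamma$ can be found deterministically in time $k^8\log^{O(1)}(nk)$ on $\mathrm{poly}(n,k)$ processors.
\end{corollary}

\begin{proof}
Take $\eps=1/k$. Then $c\le2/(k-1)$, so the factor is at most $(k+1)/(k-3)\le1+\gamma$.
\end{proof}

Some use of bipartite matching is unavoidable when there are ties. The instance that Hu and Garg \cite{hugarg} use for exact popularity shows this for every finite factor.

\begin{theorem}
Finding a perfect matching in a bipartite graph NC-reduces to finding an explicitly listed lottery of finite unpopularity factor in a one-sided instance with ties.
\end{theorem}

\begin{proof}
Give every edge rank $1$, and let $x$ be a lottery of finite factor. If the graph has a perfect matching $M$, then $\phi(x,M)=0$, and so $\phi(M,x)=0$. Every matching in the support of the lottery is then perfect. Hence it suffices to inspect one of them.
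\end{proof}

\section{Summary and Open Problems}\label{sec:open}
In bipartite preference systems, the worst-case number of matchings needed for unpopularity factor $1+\gamma$ lies between $\lceil1+2/\gamma\rceil$ and $\lceil2+4/\gamma\rceil$, whatever the size of the instance. With one matching more than the upper bound, such a lottery can be found in NC whenever $1/\gamma$ is polylogarithmic in $n$.

We have not determined the exact worst-case factor for $k\ge3$. Theorem \ref{thm:two} raises the question whether it is $(k+1)/(k-1)$ for every $k$, at least for strict one-sided lists. A second question is whether $O(1/\gamma)$ matchings suffice in the roommates setting, where the matching polytope is no longer described by a circulation.

\end{document}
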